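\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\BBP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tv}[2]{\|#1-#2\|_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lie}{\mathsf L}
\newcommand{\clV}{\mathcal V}
\newcommand{\clB}{\mathcal B}
\newcommand{\clH}{\mathcal H}
\newcommand{\clS}{\mathcal S}
\newcommand{\smin}{s_{\min}}

\title{Finite de Finetti bounds for tuples of rotatable matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove finite de Finetti theorems for $d$-tuples of real or complex
$n\times n$ random matrices whose joint law is invariant under
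simultaneous orthogonal or unitary conjugation. The matrices need not
commute or be self-adjoint, and nothing is assumed about their ranks or
moments. With $\eps=\frac{dk}{n}\min\{dk,\,k+d\log^3n\}$, the joint law of
the $k\times k$ corners is within $O(\eps)$ in total variation of a mixture
of laws of Gaussian quadratic forms. If $\eps$ is polynomially small in
$n$, then it is within $O(\eps^2)$ in relative entropy. For $k\geq3$ and
$n\geq9$ we give a total variation lower bound of order
$\min\{1,dk^2/n\}$ against all infinitely extendible laws, so both rates
are optimal when $d$ is bounded or $d\leq k/\log^3n$. The mixing measure
is found by operator scaling.
\end{abstract}

\section{Symmetry and sampling}

\noindent{\bf Permutations. }
A finite de Finetti theorem says that a small part of a large symmetric
random object can almost be continued to an infinite one. For
exchangeable vectors the theory is in a very satisfactory state. Let $P_k$
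be the law of $k$ coordinates of an exchangeable vector of length $n$.
Diaconis and Freedman~\cite{DF80} proved that $P_k$ is within $O(k^2/n)$ in
total variation of a mixture $M$ of i.i.d.\ laws. Gavalakis, Johnson and
Kontoyiannis~\cite{GJK}, building on work of Stam~\cite{stam} and of Song,
Attiah and Yu~\cite{SAY}, obtained the relative entropy bound,
\begin{equation}\label{eq:gjk}
D(P_k\|M)\leq\frac{k(k-1)}{2(n-k+1)},
\end{equation}
on every measurable space. The argument conditions on the contents of an
urn and compares sampling without and with replacement. Its
strength is that the error does not depend on what the urn contains.

\medskip
\noindent{\bf Rotations. }
The survey part of~\cite{GJK} recalls a parallel result, also due to
Diaconis and Freedman~\cite{DF87}: a few coordinates of an orthogonally
invariant vector are nearly a mixture of independent Gaussians.
Versions for one-sided rotations of matrices appear in~\cite{DEL}.
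Here an orthonormal random frame plays the part of a sample without
replacement, and a Gaussian frame that of a sample with replacement.
In these results the observations are linear in the frame.

\medskip
\noindent{\bf This paper. }
We ask whether a bound with the uniformity of~\eqref{eq:gjk} holds when the
observations are quadratic. The urn is now a list of $d$ arbitrary
matrices, and a sample is their joint compression to a random
$k$-dimensional subspace. Non-commuting matrices have no joint spectrum
to serve as an empirical measure, and the obvious Gaussian approximation
turns out to be false. We show that it becomes true, uniformly in the
matrices, once each of them is shifted by a suitable scalar. When $d$ is
bounded or $d\leq k/\log^3n$, the total variation error is at most a
constant times the number of observed entries divided by $n$. The precise
statements, including a relative entropy bound and a converse, are in
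Section~\ref{s:new}.

\section{The representation of rotatable matrices}

Let $\F$ be $\mathbb R$ or $\mathbb C$, and put $\beta=1$ or $2$
respectively. In the real case, ``unitary'' and ``Hermitian'' mean
orthogonal and symmetric. A {\em Gaussian matrix} has i.i.d.\ centred
normal entries of variance one, circularly symmetric if $\F=\mathbb C$.
We write $\|\cdot\|$ for the operator norm, and $|\cdot|$ for the norm of
the real inner product $\langle M,N\rangle=\operatorname{Re}\tr M^*N$.
Logarithms are natural, $D(\cdot\|\cdot)$ is the relative entropy, and
$\tv PQ=2\sup_B|P(B)-Q(B)|$. The letters $C,c$ denote positive absolute
constants that may change from line to line; any dependence is shown by a
subscript.

A tuple $(X_1,\ldots,X_d)$ of random $n\times n$ matrices is
{\em rotatable} if it has the same law as $(O^*X_1O,\ldots,O^*X_dO)$ for
each unitary $O$. Its {\em $k$-corner} is the tuple of top left
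$k\times k$ blocks. A tuple of infinite matrices is rotatable if all its
corners are.

The infinite theory of rotatable arrays is due, among others, to
Aldous~\cite{aldous} and Kallenberg~\cite{kal88,kalbook}. For a single
Hermitian matrix the analogue of de Finetti's theorem is the following.
We quote it for context only.

\begin{theorem}[Kallenberg~\cite{kal88}, Pickrell~\cite{pickrell},
Olshanski and Vershik~\cite{OV}]\label{thm:OV}
The law of an infinite rotatable Hermitian matrix is a mixture of laws of
matrices of the form,
$$aI+\sigma Z+\sum_{i\geq1}\lambda_i(g_ig_i^*-I),$$
where $a,\sigma,\lambda_i$ are real, $\sum_i\lambda_i^2<\infty$, the
infinite GOE or GUE matrix $Z$ and the infinite Gaussian vectors $g_i$ are
independent.
\end{theorem}

The following laws will play the role of product measures. For a tuple
$A=(A_1,\ldots,A_d)$ of $n\times n$ matrices and $a\in\F^d$, let,
\begin{equation}\label{eq:Q}
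Q_{A,a}:=\mbox{law of }\;
\Big(a_jI_k+\frac1nG^*(A_j-a_jI_n)G\Big)_{1\leq j\leq d},
\end{equation}
where $G$ is an $n\times k$ Gaussian matrix. For a probability measure
$\mu$ on pairs $(A,a)$, let $M_{k,\mu}:=\int Q_{A,a}\,d\mu$. Giving $G$
infinitely many columns shows that $M_{k,\mu}$ is the law of the $k$-corner
of an infinite rotatable tuple. For one Hermitian matrix and real $a$,
\eqref{eq:Q} is among the laws in Theorem~\ref{thm:OV}.

\section{Sampling bounds for random frames}

A {\em Haar frame} is a uniformly distributed $n\times k$ matrix $U$ with
$U^*U=I_k$. Let,
$$P_A:=\mbox{law of }\;(U^*A_jU)_{1\leq j\leq d}.$$
The law of the $k$-corner of a rotatable tuple is the average of $P_A$
over the law of the tuple. So, as for urns, the de Finetti problem
reduces to a sampling problem: comparing $P_A$ with $Q_{A,a}$. The two
kinds of frame are linked by the polar decomposition,
\begin{equation}\label{eq:polar}
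G=\sqrt n\,UW^{1/2},\qquad W:=\frac1nG^*G,
\end{equation}
in which $U$ is a Haar frame independent of $W$.

When only a few rows of the frame are involved, the answer is known.

\begin{theorem}[Jiang and Ma~\cite{JM}]
Let $\F=\mathbb R$. The total variation distance and the relative entropy
between the first $p$ rows of $\sqrt n\,U$ and of $G$ tend to zero if
$pk/n\to0$. They do not if $pk/n$ has a positive finite limit.
\end{theorem}

Hence $P_A$ is close to $Q_{A,0}$ when all the $A_j$ are supported on one
subspace of dimension $o(n/k)$. Beyond low rank, Meckes and
Meckes~\cite{MM} proved Gaussian approximations for entries and other
linear functionals of a randomly rotated matrix, with errors that depend
on its spectrum. The closest results in total variation that we know of
come from Gaussian boson sampling. They concern $U^TAU$, with $U$ complex
and $A$ a single coordinate projection; see Shou, Miller and
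Galitski~\cite{SMG}, Shou et al.~\cite{SGGM}, and Zhao~\cite{zhao}, whose
bound has order $k^2/n$. That is a different group action from ours, and
those proofs use the explicit laws available for projections.

\medskip
\noindent{\bf Why a shift is needed. }
Take $d=1$ and $k\geq2$. If $A=I$, then $P_A$ is a point mass, and it is
singular to $Q_{A,a}$ unless $a=1$. If $A$ has rank one, then $P_A$ is
carried by singular matrices, and it is singular to $Q_{A,a}$ unless
$a=0$. So neither $a=0$ nor $a=n^{-1}\tr A$ works in general. For a tuple,
the shift must be right for all linear combinations of the $A_j$ at
once.

\section{New finite de Finetti bounds for rotatable tuples}\label{s:new}

For $d\geq1$ and $1\leq k\leq n$ define,
$$\eps=\eps(d,k,n):=\frac{dk}{n}\,\min\big\{dk,\;k+d\log^3n\big\}.$$
Our main result is a sampling bound that is uniform in the matrices.

\begin{theorem}\label{thm:sampling}
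Let $A_1,\ldots,A_d$ be arbitrary $n\times n$ matrices over $\F$.
\begin{itemize}
\item[{\em (i)}] There is an $a\in\F^d$ such that
$\tv{P_A}{Q_{A,a}}\leq C\eps$.
\item[{\em (ii)}] For each $\alpha>0$ there is a constant $C_\alpha$ such
that, if $C_\alpha\eps\leq n^{-\alpha}$, then there is an $a\in\F^d$ with
$D(P_A\|Q_{A,a})\leq C_\alpha\eps^2$.
\end{itemize}
In both cases we can take $a_j=\tr(\omega A_j)$ for a single positive
semidefinite matrix $\omega$ of trace one.
\end{theorem}

\begin{theorem}\label{thm:definetti}
Let $P_k$ be the law of the $k$-corner of a rotatable $d$-tuple of
$n\times n$ matrices. There is a probability measure $\mu$ such that,
$$\tv{P_k}{M_{k,\mu}}\leq C\eps.$$
If $\alpha>0$ and $C_\alpha\eps\leq n^{-\alpha}$, there is a probability
measure $\mu$ such that,
$$D(P_k\|M_{k,\mu})\leq C_\alpha\eps^2.$$
\end{theorem}

\begin{theorem}\label{thm:lower}
For all $d\geq1$, $n\geq9$ and $3\leq k\leq n$, there is a rotatable
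$d$-tuple of Hermitian $n\times n$ matrices whose $k$-corner has a law $P_k$
satisfying,
$$\sqrt{2D(P_k\|M)}\geq\tv{P_k}{M}\geq c\min\Big\{1,\frac{dk^2}{n}\Big\},$$
whenever $M$ is the law of the $k$-corner of an infinite rotatable tuple.
\end{theorem}

\noindent{\bf Remarks. }
\begin{enumerate}
\item If $d$ is bounded or $d\leq k/\log^3n$, then $\eps$ has order
$dk^2/n$. For $k\geq3$ and $n\geq9$, the worst-case total variation error is then of
exact order $\min\{1,dk^2/n\}$. In the range of part~(ii), the worst-case
relative entropy is of exact order $d^2k^4/n^2$.
\item Like~\eqref{eq:gjk}, the bounds do not depend on the contents of the
urn. The same estimate covers a non-normal matrix, the powers
$A,A^2,\ldots,A^d$ of one matrix, and non-commuting observables compressed
to a random quantum code. It also covers cases where $P_A$ lives on a
proper algebraic subset. Theorem~\ref{thm:lower} shows that the dependence
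on $d$ cannot be removed.
\item In contrast with the exchangeable case, our mixing measure depends
on $k$, and on $\alpha$ in the relative entropy bound.
\item Two things are left open. The first is the exact dependence on $d$
for unbounded $d>k/\log^3n$; for $d\leq k$ our total variation bounds differ by at
most a factor $O(\log^3n)$. The second is the relative entropy when $\eps$ tends
to zero more slowly than every power of $n$.
\item By~\eqref{eq:polar}, the Gaussian sample is the Haar sample
multiplied on both sides by $W^{1/2}$, which is close to $I$. We show that,
after the right shift, such a multiplication can be imitated by a small
motion of the frame that preserves $W$. The shift is constructed in
Section~\ref{s:scaling} and the motion in Section~\ref{s:motion}.
Averaging over $W$ then cancels the first-order error.
\end{enumerate}

\section{Centring by operator scaling}\label{s:scaling}

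In Sections~\ref{s:scaling}--\ref{s:upper} we put,
$$m:=L\min\{dk,\,k+d\log^3n\},$$
where $L\geq2$ is a large constant to be chosen, and we assume that
$4L\eps\leq1$. Then:
\begin{equation}\label{eq:range}
\frac{dkm}{n}=L\eps,\qquad 4dm\leq n,\qquad k^2\leq n,\qquad
m\geq \frac L2(d+k).
\end{equation}

Call $A$ {\em generic} if every nontrivial linear combination of the
$2d+1$ matrices $I,A_1,\ldots,A_d,A_1^*,\ldots,A_d^*$ has rank at least
$n-d$. Generic tuples are dense. Indeed, allow complex coefficients and
replace the $A_j^*$ by free variables $A_j'$. By elimination theory, the
pairs $(A,A')$ that violate the condition form an algebraic set. So it is
enough to find one real tuple for which $(A,A^*)$ is outside this set.
Take $A_j$ to be the $j$th power of the nilpotent shift. A nontrivial
combination is then a banded Toeplitz matrix, and its highest nonzero
diagonal gives a nonsingular triangular submatrix of size at least $n-d$.

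Until the end of Section~\ref{s:upper} we take $A$ generic, and we write
$\clS$ for the span of these $2d+1$ matrices. The next lemma follows the
variational idea behind the scalings of Forster~\cite{forster} and
Gurvits~\cite{gurvits}. The additional minimisation over shifts is what
produces $a$.

\begin{lemma}\label{lem:scaling}
There is a positive definite matrix $R$, and a basis
$\tilde A_1,\ldots,\tilde A_{2d}$ of
$\clS_0:=\{S\in\clS:\tr(R^2S)=0\}$, such that the matrices
$B_j:=R\tilde A_j$ satisfy:
$$R^2+\sum_{j=1}^{2d}B_jB_j^*=I,\qquad \tr(B_i^*B_j)=m\delta_{ij},\qquad
\tr(B_j^*R)=0.$$
\end{lemma}

\begin{proof}
Let $t$ be a $2d\times(2d+1)$ matrix whose $j$th row lists the coefficients
of an element $\tilde A_j$ of $\clS$. Let $t'$ be the square matrix left
after deleting the coefficients of $I$. We minimise,
$$\Psi(t):=\log\det\Big(I+\sum_j\tilde A_j\tilde A_j^*\Big)
-2m\log|\det t'|,$$
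over all $t$ with $t'$ invertible.

By genericity and compactness, there is an $s_0>0$ such that every element
of $\clS$ with a unit coefficient vector has $n-d$ singular values at least
$s_0$. Some $S=\sum_jz_j\tilde A_j$ with $|z|=1$ has a coefficient vector
of length $\|t\|$, and $SS^*\preceq\sum_j\tilde A_j\tilde A_j^*$. Hence,
$$\Psi(t)\geq(n-d)\log(1+s_0^2\|t\|^2)-4dm\log\|t\|,$$
which tends to infinity with $\|t\|$ because $n-d>2dm$. Also
$\Psi\to\infty$ if $\det t'\to0$. So a minimiser exists.

At a minimiser, let $R=(I+\sum_j\tilde A_j\tilde A_j^*)^{-1/2}$, which
gives the first identity. Perturbing each $\tilde A_j$ in the direction
$\sum_ie_{ji}\tilde A_i+e_{j0}I$ shows that,
$$\operatorname{Re}\Big[\sum_{i,j}e_{ji}\tr(B_j^*B_i)
+\sum_je_{j0}\tr(B_j^*R)-m\sum_je_{jj}\Big]=0,$$
for all $e_{ji},e_{j0}\in\F$. This gives the other two identities. The last
one says that $\tilde A_j\in\clS_0$, and $\dim\clS_0=2d$.
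\end{proof}

We define,
$$\omega:=\frac{R^2}{\tr R^2},\qquad a_j:=\tr(\omega A_j),\qquad
A_j^\circ:=A_j-a_jI.$$
The space $\clS_0$ contains each $A_j^\circ$ and is closed under adjoints.
Let $\Pi:=I-R^2$. Then $0\preceq\Pi\preceq I$ and $\tr\Pi=2dm$, so that
$\tr R^2\geq n/2$. With $B_0:=(m/\tr R^2)^{1/2}R$ we have:
\begin{equation}\label{eq:B}
\sum_{j=0}^{2d}B_jB_j^*\preceq I,\qquad
\tr(B_i^*B_j)=m\delta_{ij},\quad 0\leq i,j\leq2d.
\end{equation}
Consider the block matrices,
$$\Xi:=m^{-1/2}(B_1G,\ldots,B_{2d}G),\qquad
\Xi_+:=m^{-1/2}(B_0G,\ldots,B_{2d}G),$$
and let $\smin$ be the least of the $(2d+1)k$ singular values of $\Xi_+$.
The purpose of the scaling is that these matrices are well conditioned. The
following lemma is proved in the Appendix.

\begin{lemma}\label{lem:cond}
For every $q\geq1$ there is an $L_q$ such that, if $L\geq L_q$, then
$\E\|\Xi_+\|^q+\E\smin^{-q}\leq C_q$.
\end{lemma}

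Put $Y:=\Xi^*RG$, and collect all the relevant norms in one variable:
$$K:=1+\|\Xi_+\|+\frac1{\smin}+\frac{\|G\|}{\sqrt n}
+\frac{\|\Pi^{1/2}G\|+\|Y\|}{\sqrt{dm}}.$$

\begin{lemma}\label{lem:K}
If $L\geq L_q$, then $\E K^q\leq C_q$.
\end{lemma}

\begin{proof}
For a fixed matrix $B$, the $L^q$ norm of $\|BG\|$ is at most
$C_q(|B|+\sqrt k\|B\|)$, by Chevet's inequality and Gaussian
concentration. This handles $G$ and $\Pi^{1/2}G$.

Write $Y=b(G,G)$, where $b(G,G'):=\Xi(G)^*RG'$. We have $\E Y=0$ because
$\tr(B_j^*R)=0$. For an independent copy $G'$ of $G$, the matrices
$G_\pm=(G\pm G')/\sqrt2$ are independent and Gaussian, and,
$$b(G,G)-b(G',G')=b(G_+,G_-)+b(G_-,G_+).$$
By Jensen's inequality, $\E\|Y\|^q\leq2^q\,\E\|\Xi^*RG'\|^q$. Conditioning
on $G$ and using $|\Xi^*R|\leq\sqrt{2dk}\,\|\Xi\|$ bounds this by
$C_q(dk)^{q/2}$.
\end{proof}

\section{Smoothness of the law of a compression}\label{s:motion}

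With $U$ as in~\eqref{eq:polar}, let,
$$X=X(G):=(U^*A_j^\circ U)_{j\leq d}
=\big(\tfrac1nW^{-1/2}G^*A_j^\circ GW^{-1/2}\big)_{j\leq d}.$$
Products of a tuple with a matrix are taken componentwise. For
$E\in\F^{k\times k}$ and a smooth function $F$ of a tuple, define,
$$\Lie_EF(x):=\frac{d}{ds}F(e^{sE^*}xe^{sE})\Big|_{s=0}.$$
The aim of this section is the following estimate. Here $p'=p/(p-1)$,
$\|\cdot\|_q$ is the norm of $L^q$, and tensor products are over
$\mathbb R$.

\begin{proposition}\label{prop:smooth}
Let $p\geq2$ and let $L$ be large enough, depending only on $p$. For every
$F\in C_c^\infty$, every $E$, and every tensor
$\Sigma=\sum_iE_i\otimes E_i'$:
\begin{align*}
|\E\,\Lie_EF(X)|&\leq C_p\sqrt{dm}\,|E|\,\|F(X)\|_{p'},\\
\Big|\sum_i\E\,\Lie_{E_i}\Lie_{E_i'}F(X)\Big|
&\leq C_p\,dm\,|\Sigma|\,\|F(X)\|_{p'}.
\end{align*}
\end{proposition}

\noindent{\bf A calculus for matrix functions. }
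Let $(H_b)$ be an orthonormal basis of the real Hilbert space
$\clH=\F^{n\times k}$, with partial derivatives $\partial_b$. Let $M(G)$
be a real-linear map between Euclidean spaces that depends smoothly on $G$
in the open set $\{K<\infty\}$. Put $[M]_0=\|M\|$ and,
$$[M]_1^2:=\sup_{|x|=1}\sum_b|\partial_bM\,x|^2,\qquad
[M]_2^2:=\sup_{|x|=1}\sum_{b,b'}|\partial_b\partial_{b'}M\,x|^2.$$
We say that $M$ {\em has order} $\kappa$ if $[M]_j\leq CK^C\kappa$ for
$j=0,1,2$. The constants here are absolute; in particular they do not
depend on $L$.

The product rule gives $[MN]_j\leq\sum_i\binom ji[M]_i[N]_{j-i}$, so orders
multiply. If $M$ has order $1$ and $\|M^{-1}\|\leq CK^C$, then $M^{-1}$ has
order $1$, since $\partial_bM^{-1}=-M^{-1}(\partial_bM)M^{-1}$. Tensoring
with an identity does not change $[M]_j$. Therefore $E\mapsto ME$ has the
order of $M$, and $E\mapsto EM$ has the order of $M^*$.

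\begin{lemma}\label{lem:lift}
There is a linear map $\clV=\clV(G):\F^{k\times k}\to\clH$ of order
$\sqrt{dm}$ such that, in the direction $\clV E$, the derivative of $W$ is
zero and the derivative of $X$ is $XE+E^*X$.
\end{lemma}

\begin{proof}
Let $\Gamma=\Xi^*\Xi$. Then $N:=RG-\Xi\Gamma^{-1}Y$ is the part of $RG$
orthogonal to the columns of $\Xi$. Define,
$$Z:=\frac1nG^*RN=W-\frac1n\big(G^*\Pi G+Y^*\Gamma^{-1}Y\big),\qquad
V:=G-RNZ^{-1}W.$$
Since $nx^*Zx=\min_y|RGx-\Xi y|^2\geq\smin^2(\tr R^2)|x|^2$, we have,
\begin{equation}\label{eq:inv}
W\succeq Z\succeq\tfrac12\smin^2I,\qquad \Gamma\succeq\smin^2I.
\end{equation}

By construction $G^*V=0$. Also $G^*\tilde A_j^*RN=(B_jG)^*N=0$. As
$\clS_0$ is closed under adjoints, it follows that,
$$G^*SV=V^*SG=G^*SG,\qquad S\in\clS_0.$$
So, for any $E'$, moving $G$ in the direction $VE'$ leaves $W$ stationary
and gives $G^*SG$ the velocity $G^*SGE'+E'^*G^*SG$. Hence,
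$$\clV E:=VW^{-1/2}EW^{1/2},$$
has the required derivatives. It remains to find its order.

For $M$ real-linear in $G$ we have $[M]_1^2=\beta\|\E M^*M\|$ and
$[M]_2=0$. Lemma~\ref{lem:scaling} gives, for unit vectors $y$,
\begin{equation}\label{eq:cov}
\E\,\Xi^*\Xi=I,\qquad \E\,\Xi\Xi^*=\frac km\Pi,\qquad
\E\,(\Xi y)(\Xi y)^*\preceq\frac1m\Pi.
\end{equation}
For the last of these, view $y$ as a $2d\times k$ matrix; the covariance
is then $m^{-1}\sum_{i,j}(yy^*)_{ij}B_iB_j^*$, and $yy^*\preceq I$.
Thus $G$, $\Pi^{1/2}G$ and $\Xi$ have orders $\sqrt n$, $\sqrt{dm}$ and $1$
respectively, and so do their adjoints. For unit vectors $x,y$,
\eqref{eq:cov} also gives:
\begin{align*}
\sum_b|\partial_b\Xi^*RGx|^2&\leq\frac{\beta k}m\|\Pi^{1/2}G\|^2,&
\sum_b|G^*R\,\partial_b\Xi\,y|^2&\leq\frac{\beta k}m\|\Pi^{1/2}G\|^2,\\
\sum_b|\Xi^*RH_bx|^2&\leq2\beta dk\|\Xi\|^2,&
\sum_b|H_b^*R\,\Xi y|^2&\leq\beta k\|\Xi\|^2,\\
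\sum_{b,b'}|\partial_b\Xi^*RH_{b'}x|^2&\leq2\beta^2dk,&
\sum_{b,b'}|H_b^*R\,\partial_{b'}\Xi\,y|^2&\leq\beta^2k.
\end{align*}
So $Y$ and $Y^*$ have order $\sqrt{dm}$. Using~\eqref{eq:inv}, we find in
turn that $\Gamma^{-1}$ and $W$ have order $1$, that $W-Z$ has order
$dm/n\leq1$, and that $Z^{-1}$ has order $1$. Now the identity,
$$V=\big(\Pi G+R\,\Xi\Gamma^{-1}Y\big)Z^{-1}W-GZ^{-1}(W-Z),$$
shows that $V$ has order $\sqrt{dm}+dm/\sqrt n\leq2\sqrt{dm}$.

Finally, $W^{-1/2}=\frac2\pi\int_0^\infty(W+s^2I)^{-1}ds$, and
$[(W+s^2I)^{-1}]_j\leq CK^C\|(W+s^2I)^{-1}\|$. So $W^{-1/2}$ and
$W^{1/2}=WW^{-1/2}$ have order $1$.
\end{proof}

\noindent{\bf Integration by parts. }
For a vector field $u$ on $\clH$, let
$\delta u:=\beta\langle G,u\rangle-\operatorname{div}u$, so that
$\E\langle\nabla\Phi,u\rangle=\E[\Phi\,\delta u]$. If $u$ takes values in
$\clH\otimes\mathcal E$ for a Euclidean space $\mathcal E$, then $\delta u$ is
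defined componentwise and takes values in $\mathcal E$. Let
$\|u\|_{j,q}$ be the sum of the $L^q$ norms of the Hilbert--Schmidt norms
of $u,\nabla u,\ldots,\nabla^ju$. Meyer's
inequality~\cite[Proposition~1.5.7]{nualart} states that, for $1<q<\infty$
and $j\geq0$,
\begin{equation}\label{eq:meyer}
\|\delta u\|_{j,q}\leq C_{j,q}\|u\|_{j+1,q},
\end{equation}
with constants that do not depend on $\clH$ or $\mathcal E$.

Our functions are smooth only on $\{K<\infty\}$. But they, and the
derivatives we use, are bounded by multiples of a fixed power of $K$.
Multiply them by $\chi(\lambda^{-1}\tr(\Xi_+^*\Xi_+)^{-1})$, where
$\chi\in C_c^\infty$ equals one near zero, and let $\lambda\to\infty$. By
Lemma~\ref{lem:K} and dominated convergence, they lie in the required
Sobolev spaces once $L$ is large. This justifies all the integrations by
parts below.

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
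By Lemma~\ref{lem:lift},
$\langle\nabla(F\circ X),\clV E\rangle=\Lie_EF(X)$. So
$\E\,\Lie_EF(X)=\E[F(X)\,\delta(\clV E)]$, and the first bound follows from
H\"older's inequality, \eqref{eq:meyer} and Lemma~\ref{lem:K}.

For the second, let
$S:=\sum_i\delta(\clV E_i)E_i'=\delta\big((\clV\otimes I)\Sigma\big)$.
Integrating by parts twice,
$$\sum_i\E\,\Lie_{E_i}\Lie_{E_i'}F(X)
=\E\langle\nabla(F\circ X),\clV S\rangle=\E[F(X)\,\delta(\clV S)].$$
By~\eqref{eq:meyer},
$\|S\|_{1,2p}\leq C_p\|(\clV\otimes I)\Sigma\|_{2,2p}
\leq C_p\sqrt{dm}\,|\Sigma|$. Using~\eqref{eq:meyer} again, with the
product rule and H\"older's inequality,
$$\|\delta(\clV S)\|_p\leq C_p\big\|[\clV]_0+[\clV]_1\big\|_{2p}\,
\|S\|_{1,2p}\leq C_p\,dm\,|\Sigma|,$$
which completes the proof.
\end{proof}

\section{Bounds in total variation and in relative entropy}\label{s:upper}

Fix $p\geq2$, and fix $L$ large enough depending only on $p$. Let
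$W_t:=(1-t)I+tW$, and let $\mu_t$ be the law of $W_t^{1/2}XW_t^{1/2}$.
By~\eqref{eq:polar}, the laws $P:=\mu_0$ and $Q:=\mu_1$ are the translates
of $P_A$ and $Q_{A,a}$ by the same tuple $(-a_jI)_j$. So it suffices to
compare $P$ and $Q$.

\begin{lemma}\label{lem:path}
We have $\int(\sqrt{dP}-\sqrt{dQ})^2\leq C_p\eps^2$, and
$P(B)^{1/p}\leq Q(B)^{1/p}+C_p\eps$ for every Borel set $B$.
\end{lemma}

\begin{proof}
Take $F\in C_c^\infty$. For $w\succ0$, let $F_w(x)=F(w^{1/2}xw^{1/2})$ and
$f(w)=\E F_w(X)$. As $X$ and $W$ are independent,
$\int F\,d\mu_t=\E f(W_t)$. As $X$ is rotatable, $\E F(T^*XT)=f(T^*T)$ for
every invertible $T$. Take $T=e^{sE}w^{1/2}$ with $E$ Hermitian, and
differentiate at $s=0$. With $J=w^{1/2}Ew^{1/2}$, this gives
$f'(w)[J]=\frac12\E\,\Lie_EF_w(X)$ and:
\begin{equation}\label{eq:second}
f''(w)[J,J]=\tfrac14\E\,\Lie_E^2F_w(X)-\tfrac12\E\,\Lie_{E^2}F_w(X).
\end{equation}
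In particular, the first two derivatives of $f$ at $W_t$ are bounded by a
multiple of a power of $K$, since $\|W_t^{-1}\|\leq2K^2$
by~\eqref{eq:inv}.

Let $(J_i)$ be an orthonormal basis of the Hermitian $k\times k$ matrices.
We have $\delta(GJ_i)=\beta n\langle W-I,J_i\rangle$, so integration by
parts gives:
\begin{equation}\label{eq:stein}
\frac d{dt}\E f(W_t)=\E f'(W_t)[W-I]
=\frac t{\beta n}\E\sum_if''(W_t)[J_i,WJ_i+J_iW].
\end{equation}
The last sum does not depend on the basis. For a given value of $W$,
choose the basis so that $WJ_i+J_iW=c_iJ_i$, where $0\leq c_i\leq2\|W\|$,
and put $E_i=W_t^{-1/2}J_iW_t^{-1/2}$. There are at most $k^2$ indices, and
$\sum_iJ_i^2=(1+\beta(k-1)/2)I\preceq kI$. Hence, with
$\theta=2\|W\|\|W_t^{-1}\|^2$,
$$\Big|\sum_ic_iE_i\otimes E_i\Big|\leq\theta k,\qquad
\Big|\sum_ic_iE_i^2\Big|\leq\theta k^{3/2}.$$
By~\eqref{eq:second}, Proposition~\ref{prop:smooth} and the bound
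$k\leq dm$, the sum in~\eqref{eq:stein} is at most
$C_p\,\theta\,dkm\,\|F_w(X)\|_{p'}$ in absolute value, with $w=W_t$. Since
$\theta\leq CK^C$, H\"older's inequality in $W$ and~\eqref{eq:range} yield,
for $s<t$:
\begin{equation}\label{eq:speed}
\Big|\int F\,d\mu_t-\int F\,d\mu_s\Big|
\leq C_p\eps\int_s^t\|F\|_{L^{p'}(\mu_u)}\,du.
\end{equation}
This extends to bounded Borel $F$, by approximation in
$L^{p'}(\mu_s+\mu_t+\int_0^1\mu_u\,du)$.

Taking $F=1_B$ shows that $t\mapsto\mu_t(B)$ is Lipschitz, with derivative
at most $C_p\eps\,\mu_t(B)^{1-1/p}$ in absolute value. So
$(\mu_t(B)+\eta)^{1/p}$ is $C_p\eps$-Lipschitz for each $\eta>0$, which
gives the second claim.

For the first, take a finite partition $(B_i)$ and let $q_i(t)=\mu_t(B_i)$.
As $p'\leq2$, \eqref{eq:speed} gives
$|\sum_iz_iq_i'|\leq C_p\eps(\sum_iz_i^2q_i)^{1/2}$ for almost every $t$
and all $z$. The choice $z_i=q_i'/(q_i+\eta)$ shows that the vector
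$(\sqrt{q_i+\eta})_i$ moves with Euclidean speed at most $C_p\eps$. Let
$\eta\to0$ and take the supremum over partitions.
\end{proof}

To pass to relative entropy we also need a crude bound on the likelihood
ratio.

\begin{lemma}\label{lem:crude}
We have $P\ll Q$, and $\rho=dP/dQ$ satisfies
$\int(\log\rho)_+^2\,dP\leq Ck^4\log^2n$.
\end{lemma}

\begin{proof}
Let $u\geq1$ and $\eta=(nu)^{-C_0}$, with $C_0$ a large absolute constant.
Let $E$ be Hermitian with $|E|\leq\eta$. By Lemma~\ref{lem:lift}, the field
$v=\clV E$ satisfies $|v|+|\operatorname{div}v|\leq Cn^2K^C\eta$. From its
definition, $K$ has local Lipschitz constant at most $C\sqrt nK^2$. So the
flow of $v$, started in $\{K\leq u\}$, exists for unit time and stays in
$\{K\leq2u\}$. The time-one map is injective, with Jacobian at least $1/2$.
It preserves $W$, hence also the Gaussian density, and it changes $X$ into
$e^EXe^E$. Taking $E=-\frac12\log w$, we obtain,
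$$\BBP(X\in B,\,K\leq u)\leq2\,\BBP(w^{1/2}Xw^{1/2}\in B),
\qquad\mbox{whenever }|w-I|\leq\eta.$$

Next, $\BBP(|W-I|\leq\eta)\geq(\eta/n)^{Ck^2}$. To see this, use the
Bartlett decomposition $W=T^*T$. Here $T$ is upper triangular with
independent entries, those above the diagonal are normal with variance
$1/n$, and $\beta nT_{jj}^2\sim\chi^2_{\beta(n-j+1)}$. As $k\leq\sqrt n$,
each entry is within $\eta/(3k)$ of the corresponding entry of $I$ with
probability at least $c(\eta/k)^2$, and together these events imply
$|W-I|\leq\eta$.

Averaging over $w$ therefore gives
$\BBP(X\in B,\,K\leq u)\leq(nu)^{Ck^2}Q(B)$. Letting $u\to\infty$ shows that
$P\ll Q$. Taking $B=\{\rho>u(nu)^{Ck^2}\}$ and using Markov's inequality
twice shows that $P(B)\leq(1+\E K)/u\leq C/u$. Integrating this tail bound
proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Suppose first that $A$ is generic. For~(i), take $p=2$. The claim is trivial
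if $4L\eps>1$. Otherwise it follows from Lemma~\ref{lem:path}, because
$\tv PQ^2\leq4\int(\sqrt{dP}-\sqrt{dQ})^2$.

For~(ii), take $p=4+4/\alpha$ and $C_\alpha\geq4L$. On $\{\rho\leq2\}$ we
have,
$$\rho\log\rho\leq\rho(\rho-1)\leq(\rho-1)+6(\sqrt\rho-1)^2,$$
and $\int_{\{\rho\leq2\}}(\rho-1)\,dQ\leq0$. The set $B=\{\rho>2\}$ has
$Q(B)\leq P(B)/2$, so Lemma~\ref{lem:path} gives $P(B)\leq C_p\eps^p$. By
the Cauchy--Schwarz inequality and the two lemmas,
$$D(P\|Q)\leq C_p\eps^2+C_p\eps^{p/2}k^2\log n.$$
Since $\eps^{p/2-2}\leq n^{-2}$ and $k^2\leq n$, this is at most
$C_p\eps^2$.

A general $A$ is a limit of generic tuples. Along a subsequence the
corresponding matrices $\omega$ converge, and then both laws converge
weakly. The bounds pass to the limit, because total variation and relative
entropy are jointly lower semicontinuous under weak convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:definetti}]
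Consider the pairs $(A,a)$ that satisfy $|a_j|\leq\|A_j\|$ for all $j$,
together with the relevant inequality of Theorem~\ref{thm:sampling}. By
lower semicontinuity they form a closed set, and its section over each $A$
is compact and nonempty. The lexicographically least point $a(A)$ of the
section, in real coordinates, is a Borel function of $A$. Let $\mu$ be the
law of $(A,a(A))$ when $A$ is the given random tuple. Then
$P_k=\int P_A\,d\mu$, and both bounds follow by joint convexity.
\end{proof}

\section{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The first inequality is Pinsker's. For the second we may assume that
$dk^2\leq n$. Otherwise, choose $d'\leq d$ and $3\leq k'\leq k$ with
$n/4\leq d'k'^2\leq n$, pad the example for $(d',k')$ with zero matrices,
and look only at $k'$-corners.

Let $A_1,\ldots,A_d$ be orthogonal projections of rank $k-1$ with mutually
orthogonal ranges, and conjugate them by one Haar unitary matrix. Put
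$\nu=d(k-1)$ and $r=\lceil k/2\rceil$, so that $r\geq2$ and
$\nu-r+1\geq\nu/2$. For a positive semidefinite $r\times r$ matrix $x$,
let,
$$\Lambda(x):=\log\det x-r\log(\tr x/r),$$
with $\Lambda(x)=-\infty$ if $x$ is singular. Let $\Omega$ be the set of
tuples of positive semidefinite $k\times k$ matrices of rank $k-1$. For
$x\in\Omega$, let $\bar x$ be the $r$-corner of $\sum_jx_j$. We use the test
function $\Phi(x)=1_\Omega(x)\phi(\Lambda(\bar x))$, where
$\phi$ is increasing and Lipschitz, takes values in $[0,1]$, and has
$\phi(-\infty)=0$. Write $S=\hat G^*\hat G$, where $\hat G$ is a
$\nu\times r$ Gaussian matrix.

\medskip
\noindent{\em Step 1: $\int\Phi\,dM\leq\E\phi(\Lambda(S))$.}
For any $N\geq k$, a sample from $M$ is the compression of a random tuple
$y$ of $N\times N$ matrices by an independent Haar frame. Condition on
$y$. A nonzero polynomial in a Gaussian frame is almost surely nonzero. So
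the compression of $y_j$ is almost surely non-Hermitian unless $y_j$ is
Hermitian, and in that case its rank is almost surely
$\min\{k,\operatorname{rank}y_j\}$. If $\operatorname{rank}y_j=k-1$, the
compression also has the signature of $y_j$. Hence $\Phi=0$ almost surely,
unless $\sum_jy_j$ is positive semidefinite of rank at most $\nu$.

In the remaining case, replace the $N\times r$ Haar frame that defines
$\bar x$ by a Gaussian one, as in~\eqref{eq:polar}. This changes $\Lambda$
by at most $r\log(\|W\|\|W^{-1}\|)$, which does not depend on $y$ and tends
to zero in probability as $N\to\infty$. The new matrix has the law of
$\hat G^*\Sigma_0\hat G$ for some $\Sigma_0\succeq0$. By the polar
decomposition of $\hat G$, its spectrum is that of
$\Sigma^{1/2}S\Sigma^{1/2}$, for a random $r\times r$ matrix
$\Sigma\succeq0$ independent of $S$. So it suffices to show that, for fixed
$\Sigma$ and real $s$,
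$$\BBP\big(\Lambda(\Sigma^{1/2}S\Sigma^{1/2})\geq s\big)
\leq\BBP\big(\Lambda(S)\geq s\big).$$

This is the unbiasedness of the sphericity test~\cite{gleser}; here is a
proof for both fields. We may assume $\det\Sigma=1$. Let $\lambda$ be
Lebesgue measure on $\{\hat G:\det S\leq1\}$. By polar coordinates, the
Gaussian measure of a cone is a fixed multiple of the integral of
$e^{\beta\nu\Lambda(S)/2}$ over the cone with respect to $\lambda$. The two
events are cones of the same finite $\lambda$-measure, because
$\hat G\mapsto\hat G\Sigma^{1/2}$ preserves $\lambda$. The second is a
superlevel set of the integrand, so it has the larger integral.

\medskip
\noindent{\em Step 2: a coupling.}
Under $P_k$ the set $\Omega$ has probability one, and $\bar x$ is the
compression of a projection of rank $\nu$ by an $n\times r$ Haar frame. Let
$W$ be as in~\eqref{eq:polar}, of size $r\times r$ and independent of
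$\bar x$. Then $nW^{1/2}\bar xW^{1/2}$ has the law of $S$. Put,
$$\Lambda_0=\Lambda(\bar x),\qquad
\Lambda_1=\Lambda(W^{1/2}\bar xW^{1/2}),\qquad
\gamma=\frac{r^2}n,\qquad\sigma=\frac r\nu,$$
so that $c\,dk^2/n\leq\gamma/\sigma\leq1$.

The determinant of $\beta S$ is a product of independent
$\chi^2_{\beta(\nu-j)}$ variables, $0\leq j<r$, and $\Lambda(S)$ is
independent of $\tr S$. By Jensen's inequality,
$\E\Lambda_1\geq\E\log\det(S/\nu)\geq-Cr\sigma$. The trigamma function
satisfies $1/z\leq\psi'(z)\leq1/z+1/z^2$, so:
$$\Var\Lambda_1=\sum_{j=0}^{r-1}\psi'\Big(\frac{\beta(\nu-j)}2\Big)
-r^2\psi'\Big(\frac{\beta\nu r}2\Big)\leq C\sigma^2.$$

Let $\xi_1,\ldots,\xi_r$ be the eigenvalues of $\bar x/\tr\bar x$, and
write $W$ in an eigenbasis of $\bar x$. This changes neither its law nor
its independence from $\bar x$. By concavity,
$\Delta:=\Lambda_1-\Lambda_0=\log\det W-r\log\sum_i\xi_iW_{ii}$ is at most:
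$$\bar\Delta:=\log\frac{\det W}{\prod_iW_{ii}}
-r\sum_i\Big(\xi_i-\frac1r\Big)\log W_{ii}.$$
The ratio in the first term is a product of independent
$\mathrm{Beta}(\beta(n-j)/2,\beta j/2)$ variables, $1\leq j<r$. So the
first term has mean at most $-c\gamma$ and second moment at most
$C\gamma^2$. The variables $\log W_{ii}$ are i.i.d., with mean and variance
$O(1/n)$. Therefore,
$$\E[\bar\Delta\,|\,\bar x]\leq-c\gamma,\qquad
\E[\bar\Delta^2\,|\,\bar x]\leq C\gamma^2+C\gamma\sum_i(\xi_i-1/r)^2,$$
and, by Jensen's inequality, $\E\Delta\geq\E\log\det W\geq-C\gamma$.

Pinsker's inequality gives $\sum_i(\xi_i-1/r)^2\leq-2\Lambda_0/r$, and
$\E\Lambda_0\geq\E\Lambda_1\geq-Cr\sigma$. Hence
$\E\bar\Delta^2\leq C\gamma\sigma$. It follows that
$\E|\Delta|\leq\E|\bar\Delta|+\E(\bar\Delta-\Delta)\leq C\sigma$, and so
$\E|\Lambda_0-\E\Lambda_1|\leq C\sigma$.

\medskip
\noindent{\em Step 3: the test.}
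Take $\phi(z)=\frac12+\frac1\pi\arctan\frac{z-\E\Lambda_1}{b\sigma}$, with
$b$ a large absolute constant. By Markov's inequality,
$\E\phi'(\Lambda_0)\geq c/(b\sigma)$. By Step~1 and Taylor's theorem,
$$\int\Phi\,dM\leq\E\phi(\Lambda_0+\bar\Delta)
\leq\E\phi(\Lambda_0)-\Big(\frac cb-\frac C{b^2}\Big)\frac\gamma\sigma.$$
Since $\E\phi(\Lambda_0)=\int\Phi\,dP_k$ and $0\leq\Phi\leq1$, the theorem
follows on fixing $b$ large enough.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
By~\eqref{eq:B}, the block row $\clB=(B_0,\ldots,B_{2d})$ is a contraction,
and $\Xi_+=m^{-1/2}\clB(I\otimes G)$. So $G\mapsto\Xi_+$ is
$m^{-1/2}$-Lipschitz for the operator norm. Also,
$$\E\,\Xi_+^*\Xi_+=I,\qquad \E\,\Xi_+\Xi_+^*\preceq\frac kmI.$$

\noindent{\em Step 1: typical behaviour.}
We claim that, for large $L$, all singular values of $\Xi_+$ lie in
$[\frac34,\frac54]$ with probability greater than $\frac12$.

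If $m=Ldk$, this is the usual net argument. For each unit vector $y$ we
have $\big||\Xi_+y|^2-1\big|\leq\frac18$ outside an event of probability
$2e^{-cm}$, and the unit sphere has a $\frac14$-net of size $e^{Cdk}$.

If $m=L(k+d\log^3n)$, we use a theorem of Bandeira, Boedihardjo and van
Handel~\cite[Theorem~2.10]{BBvH}. Let $T=T_0+\sum_bg_bT_b$, where the
coefficients are Hermitian $N\times N$ matrices and the $g_b$ are
independent standard real normal variables. Let
$T_{\rm free}=T_0\otimes1+\sum_bT_b\otimes s_b$, where $(s_b)$ is a free
semicircular family. Put $\sigma^2=\|\sum_bT_b^2\|$, and let $v^2$ be the
norm of the covariance matrix of the entries of $T$. The theorem implies that, with
probability at least $1-e^{-1}$, every eigenvalue of $T$ is within
$C(v^{1/2}\sigma^{1/2}\log^{3/4}N+v)$ of the spectrum of $T_{\rm free}$.

Write $\Xi_+=\sum_bg_bM_b$, and apply this to,
$$T=\begin{pmatrix}0&\Xi_+\\ \Xi_+^*&I\end{pmatrix}.$$
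Here $N\leq2n$ and $\sigma=1$. Also $v^2\leq Cd/m$, because
$|\Xi_+|^2\leq(2d+1)|G|^2/m$. As in~\cite{HT}, realise $s_b=l_b+l_b^*$,
where the $l_b$ are isometries with orthogonal ranges. Then
$\sum_bM_b\otimes l_b$ is an isometry, and
$\|\sum_bM_b\otimes l_b^*\|\leq\sqrt{k/m}$. So the spectrum of
$T_{\rm free}$ is within $\sqrt{k/m}$ of the set
$\{0,(1\pm\sqrt5)/2\}$. With probability at least $1-e^{-1}$, that of $T$
is within $CL^{-1/4}$ of the same set. Each singular value $s\geq0$ of $\Xi_+$
gives an eigenvalue $(1+\sqrt{1+4s^2})/2\geq1$ of $T$, so $s$ must be close
to $1$. This proves the claim.

Gaussian concentration now gives, for $u\geq0$,
\begin{equation}\label{eq:bulk}
\BBP(\smin\leq\tfrac12)\leq e^{-cm},\qquad
\BBP(\|\Xi_+\|\geq2+u)\leq e^{-cmu^2}.
\end{equation}
In particular, the moments of $\|\Xi_+\|$ are bounded.

\medskip
\noindent{\em Step 2: small balls.}
View a vector $y$ as a $(2d+1)\times k$ matrix, with singular values
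$\sigma_i(y)$. The Gaussian vector $\sqrt m\,\Xi_+y$ has covariance
$\clB(yy^*\otimes I)\clB^*$. As $\clB$ is a contraction, Jensen's
inequality in an eigenbasis of $\clB M\clB^*$ shows that
$\log\det(I+\clB M\clB^*)\geq\tr[\clB\log(I+M)\clB^*]$ for $M\succeq0$. For
$M=\lambda yy^*\otimes I$, the right-hand side equals
$m\log\det(I+\lambda yy^*)$, by~\eqref{eq:B}. Hence, over either field,
$$\E\exp(-\lambda m|\Xi_+y|^2)\leq\det(I+\lambda yy^*)^{-m/2}.$$
With $\lambda=u^{-2}$, Markov's inequality gives:
\begin{equation}\label{eq:ball}
\BBP(|\Xi_+y|\leq u)\leq e^m\prod_i\min\{1,u/\sigma_i(y)\}^m.
\end{equation}

\noindent{\em Step 3: nets adapted to the rank.}
Let $r=\min\{2d+1,k\}$, $J=\lfloor\log_2r\rfloor+1$ and
$\tau\geq\tau_0:=(4e)^4r^2$. Suppose that $\|\Xi_+\|\leq\tau^{1/4}$, and
that $|\Xi_+y|\leq\tau^{-J-1}$ for some $y$ with $|y|=1$.

For $i\geq1$, let $n_i$ be the number of singular values of $y$ that are at
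least $\tau^{-i}$, and let $n_0=0$. Then $n_1\geq1$ and
$n_{J+1}\leq r<2^J$, so $n_{j+1}\leq2n_j$ for some $1\leq j\leq J$. Put
$s=n_1+\cdots+n_j$.

For $1\leq i\leq j+1$, let $y_i$ be the part of the singular value
decomposition of $y$ with indices in $(n_{i-1},n_i]$. It has rank
$t_i=n_i-n_{i-1}$, and $|y_i|\leq\tau^{2-i}$. Such matrices have a
$\tau^{-j-2}$-net of size $\tau^{C(d+k)(j+5-i)t_i}$, obtained by
discretising the factors of the decomposition as
in~\cite[Lemma~3.1]{CP}. Let $\hat y$ be the sum of the net points nearest
to the $y_i$. Since $\sum_i(j+5-i)t_i=s+4n_{j+1}\leq9s$, and there are at
most $4^s$ choices of $(j,n_1,\ldots,n_{j+1})$ for a given $s$, the matrix
$\hat y$ belongs to a deterministic set of size $\tau^{C(d+k)s}$.

We have $|y-\hat y|\leq2\sqrt r\,\tau^{-j-1}\leq\tau^{-j-3/4}$. So
$|\Xi_+\hat y|\leq u:=2\tau^{-j-1/2}$, and each of the first $n_j$ singular
values of $\hat y$ is at least half that of $y$. For $i\leq j$, each of the
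$t_i$ indices $l\in(n_{i-1},n_i]$ therefore has,
$$u/\sigma_l(\hat y)\leq4\tau^{i-j-1/2}\leq e^{-1}\tau^{-(j-i+1)/4}.$$
For any fixed $\hat y$ with this property, \eqref{eq:ball} gives
$\BBP(|\Xi_+\hat y|\leq u)\leq\tau^{-ms/4}$. Take a union bound over $\hat y$
and $s\geq1$, and use $m\geq L(d+k)/2$ together with~\eqref{eq:bulk}. For
large $L$ we get:
$$\BBP(\smin\leq\tau^{-J-1})\leq2\tau^{-cm},\qquad\tau\geq\tau_0.$$
Combining this with~\eqref{eq:bulk},
$$\E\smin^{-q}\leq2^q+e^{-cm}\tau_0^{q(J+1)}
+2q(J+1)\int_{\tau_0}^\infty\tau^{q(J+1)-1-cm}\,d\tau.$$
Since $(J+1)\log\tau_0\leq C\log^2(2r)\leq C(d+k)$, the right-hand side is
at most $C_q$ once $L\geq L_q$.
\end{proof}

\end{document}
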